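# Runtime Analysis of Competitive Co-Evolutionary Algorithms on Smooth Block Games: Trajectories and Error Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-evolutionary algorithm may converge to a solution, stall at mediocre strategies, or cycle. We give a method for predicting which of these happens. It applies to games whose payoff depends smoothly on the numbers of 1-bits in a constant number of blocks, and to non-elitist mutation-based algorithms with a constant mutation rate $\chi$ and a sufficiently large constant population. We prove that the populations follow an explicit differential inclusion. For tournament selection, truncation selection, and pairwise dominance with random tie-breaking, the inclusion depends on selection only through the maximal reproductive rate $r$.

For these algorithms, we determine the exact error threshold on BILINEAR for every interior position of the optimum. Below it, any constant accuracy is reached in linear time. Above it, high enough constant accuracy needs exponential time, and no game with a target of the same size tolerates more mutation. Every concave–convex block game is solved to any constant accuracy in linear time if $\chi\le0.88\ln r$. Finally, we construct a concave–convex game on which the populations cycle for exponential time at mutation rates strictly below $\ln r$, the error threshold of ordinary evolution.

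## 1 Introduction

In adversarial optimisation, one player chooses $x\in\{0,1\}^n$ to maximise a payoff $g(x,y)$, and an opponent chooses $y\in\{0,1\}^n$ to minimise it. A competitive co-evolutionary algorithm (CoEA) keeps a population for each side, and selects individuals by their results against the other population. Since each side keeps changing the objective of the other, local improvements need not add up to progress.

Lehre [13] posed the challenge of predicting when such algorithms are efficient and reliable, and gave the first runtime analysis of a population-based competitive CoEA. His algorithm PDCoEA approximates the optimum of the game BILINEAR in polynomial time if the optimum is near one corner of the search space and $\chi<\frac12\ln\frac{42}{41}\approx0.012$. He also showed that, for $\chi>\ln2$, it needs exponential time to find any sufficiently small target. The upper bound uses a level-based theorem, which requires a fixed sequence of sets through which the populations advance.

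Later work on variants of BILINEAR considered a single pair of individuals [10], a $(1,\lambda)$ algorithm on a lattice [8], and archives and diversity mechanisms [9]. Lehre and Lin [15] analysed PDCoEA with a low mutation rate on the game DIAGONAL. Benford and Lehre [1] gave conditions under which a strict Nash equilibrium is retained once it has been found. These results do not predict the course of a run on a new game, and they do not locate the mutation rate at which the search stops being efficient.

This paper addresses both questions for the smooth block games and selection schemes of Section 2. The parameter $r$ is the maximal expected number of offspring of an individual. Unless stated otherwise, the population size is a sufficiently large constant, and a game counts as solved when a prescribed constant accuracy is reached.

- Section 3 proves a *trajectory theorem*: both populations follow an explicit deterministic dynamics. No levels have to be guessed, and the dynamics may cycle.
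- Section 4 shows that every concave–convex block game is solved in $O(n)$ time when $\chi<\ln r/(1+e^{-2})$, and that the solution is then kept for exponential time. If the players do not interact, $\chi<\ln r$ suffices. For one block, we find the limit of the populations at every mutation rate.
- Section 5 shows that $\chi<\ln r$ does not suffice when the players interact. On concave–convex block games, co-evolution therefore has a strictly lower error threshold than evolution.
- Section 6 determines, on the exponential scale, the smallest target that can be found at a given mutation rate. The lower bound holds for all games and all subexponential population sizes. BILINEAR with parameters $\alpha,\beta\in(0,1)$ attains it, and has the exact threshold
$$\chi^*=\frac{\ln r}{\max\{h(\alpha),h(\beta)\}},\qquad h(u):=1-2\sqrt{u(1-u)}.$$

The exact statements cover PDCoEA when its ties are broken at random. With the original tie rule, the trajectory theorem gives two-sided bounds on the speed. These still yield a linear runtime for the target of [13] at all $\chi\le\ln(3/2)$.

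We use several ideas from other fields. The set of feasible velocities is the asymptotic shape of a branching random walk [4], and the front comparison in Lemma 3 follows Weinberger [18]. For a fixed linear fitness, the speed of large populations was studied by Bérard and Gouéré [2]. Berestycki and Zhao [3] treated linear and radial fitness in higher dimensions, and also controlled the population through a common ancestor. Deterministic limits of co-evolution are classical when mutations are so rare that only one is present at a time [6], whereas here a constant fraction of all offspring are mutants. Our Lyapunov function is modelled on that of Hofbauer and Sorin [12] for best-response dynamics. The function $h$ is the mutational loss function of quasispecies theory [11].

### 1.1 Preliminaries

We write $[n]:=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm of a vector, and $H_2$ for the binary entropy. A dot denotes a derivative with respect to continuous time. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$.

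The phrase "for large $\lambda$, w.o.p." means the following. There is a $\lambda_0$ such that, for every constant $\lambda\ge\lambda_0$, there is a constant $\zeta>0$ for which the statement holds with probability at least $1-e^{-\zeta n}$ for all large $n$. The statement itself may refer to $\zeta$. The appendix contains two analytic lemmas and the cited results that we use.

## 2 Co-Evolutionary Algorithms and Block Games

We consider the following processes, which belong to the framework of [13]. Members of $P_t$ are called predators and maximise $g$. Members of $Q_t$ are called prey and minimise $g$.

> **Algorithm 1: Selection–mutation CoEA**
>
> **Require:** population size $\lambda$, constant mutation rate $\chi>0$, selection scheme $\mathrm{sel}$.
>
> 1. Sample the $\lambda$ members of $P_0$ and of $Q_0$ independently and uniformly from $\{0,1\}^n$.
> 2. For $t=0,1,2,\dots$, and independently for each $i\in[\lambda]$:
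>    - sample parents $x\in P_t$ and $y\in Q_t$ from $\mathrm{sel}(P_t,Q_t)$;
>    - obtain $P_{t+1}(i)$ and $Q_{t+1}(i)$ by flipping each bit of $x$ and $y$ independently with probability $\chi/n$.

### 2.1 Selective pressure

A set of predators is *superior* if each of its members has a strictly larger payoff than each of the remaining predators, against every current prey. Superior sets of prey are defined symmetrically.

**Definition 1.** Let $1<r_-\le r_+$ be constants. A scheme has *pressure in $[r_-,r_+]$* if there is a concave non-decreasing function $\psi:[0,1]\to[0,1]$, independent of $\lambda$ and $n$, with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)=r_-$, such that the following always hold in both populations.

- **(S1)** Each individual is sampled with probability at most $r_+/\lambda$.
- **(S2)** A superior set of $\gamma\lambda$ individuals is sampled with probability at least $\psi(\gamma)$.

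The scheme has *pressure $r$* if $r_-=r_+=r$.

The common schemes satisfy this definition.

*Tournament selection.* Here $k\ge2$ uniformly sampled individuals play the same opponents, and the one with the best mean, or best worst-case, payoff is selected. The pressure is $k$, with $\psi(\gamma)=1-(1-\gamma)^k$.

*Truncation selection.* All individuals are scored in this way against the whole opposite population, and the parent is uniform among the $\lambda/r$ best. The pressure is $r$, with $\psi(\gamma)=\min\{1,r\gamma\}$.

*Pairwise dominance (PDCoEA [13]).* Two pairs $(x_1,y_1)$ and $(x_2,y_2)$ are sampled uniformly. The first is selected if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$, and the second otherwise. Given $x_1$ and $x_2$, the first inequality holds with probability at least $1/2$, by symmetry. Hence (S2) holds with $\psi(\gamma)=\gamma^2+\frac32\gamma(1-\gamma)$, and the pressure is in $[3/2,2]$. If each equality in the test is resolved by a fair coin, this probability is exactly $1/2$. An individual is then sampled with probability at most $\frac1{2\lambda}+\frac1\lambda$, so the pressure is $3/2$.

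### 2.2 Block games

Fix positive rationals $\omega_1,\dots,\omega_d$ with sum 1. Divide the bit positions into blocks of sizes $\omega_in$, which we assume to be integers. Let $N(x)\in\mathbb Z^d$ count the 1-bits of $x$ in each block. The *profile* of $x$ is
$$\bar x:=N(x)/n\in U:=\prod_{i=1}^d[0,\omega_i].$$
Distances between strategies, or pairs of strategies, refer to their profiles.

**Definition 2.** A *block game* has payoff $g(x,y)=G(\bar x,\bar y)$, where $G$ is independent of $n$ and twice continuously differentiable near $U\times U$. It is *concave–convex* if, on $U\times U$, $G(u,v)$ is concave in $u$ and convex in $v$.

A *saddle point on $K\times K$* is a pair $(u,v)\in K\times K$ such that $u$ maximises $G(\cdot,v)$ and $v$ minimises $G(u,\cdot)$ over $K$. For $K=U$, such a $u$ is maximin-optimal. Up to an increasing affine change of payoffs, BILINEAR is the game with $d=1$ and
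$$G(u,v)=(u-\beta)(v-\alpha).$$

Following [13], the *runtime* for a target $S\subseteq U\times U$ is $\lambda t$, where $t$ is the first generation in which some pair of $P_t\times Q_t$ has its profile in $S$.

## 3 A Trajectory Theorem for Co-Evolutionary Processes

When a parent with profile $u$ is mutated, the change in $N$ is approximately a vector $D_u$ with coordinates $\mathrm{Poi}(\chi(\omega_i-u_i))-\mathrm{Poi}(\chi u_i)$, where all the Poisson variables are independent. Define
$$H(u,p):=\ln\mathbb E\,e^{p\cdot D_u}=\chi\sum_{i=1}^d\Big[(\omega_i-u_i)(e^{p_i}-1)+u_i(e^{-p_i}-1)\Big]$$
and
$$W_r(u):=\{w\in\mathbb R^d\mid p\cdot w\le\ln r+H(u,p)\text{ for all }p\in\mathbb R^d\},\tag{1}$$
$$c_r(u,\theta):=\inf_{\tau>0}\frac{\ln r+H(u,\tau\theta)}{\tau}.\tag{2}$$

Informally, it is exponentially unlikely that a lineage keeps an atypical mean step $w$ for $t$ generations. Selection can compensate by a factor of at most $r^t$, and $W_r(u)$ contains the velocities for which this suffices. By Lemma 10, $c_r(u,\theta)$ is the maximum of $\theta\cdot w$ over $W_r(u)$.

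**Definition 3.** A *trajectory* is a Lipschitz path $z=(u,v)$ in $U\times U$ such that, at almost all times,
$$\begin{aligned}\dot u&\in W_{r_+}(u),&\nabla_uG\cdot\dot u&\ge c_{r_-}(u,\nabla_uG),\\ \dot v&\in W_{r_+}(v),&-\nabla_vG\cdot\dot v&\ge c_{r_-}(v,-\nabla_vG).\end{aligned}\tag{3}$$

For pressure $r$, this says that each population takes a feasible velocity which improves its own payoff fastest. One unit of time corresponds to $n$ generations.

**Theorem 1.** *Consider Algorithm 1 with pressure in $[r_-,r_+]$ on any block game, and let $T,\varepsilon>0$ be constants. For large $\lambda$, w.o.p. the following holds. For every $t_0\le e^{\zeta n}$ there is a trajectory $z$ on $[0,T]$ such that*
$$|(\bar x,\bar y)-z(t/n)|\le\varepsilon\quad\text{for all }0\le t\le Tn\text{ and all }(x,y)\in P_{t_0+t}\times Q_{t_0+t}.$$
*For $t_0=0$, the trajectory starts at the centre of $U\times U$.*

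The trajectories from the centre form a compact set (Lemma 11). Each hypothesis of the next statement therefore holds with a uniform margin, and Theorem 1 gives the conclusion.

**Corollary 2.** *In the setting of Theorem 1, let $S$ be relatively open in $U\times U$. If every trajectory from the centre visits $S$ during $[0,T]$, then for large $\lambda$, w.o.p. the runtime is at most $T\lambda n$. If none meets the closure of $S$ during $[0,T]$, then for large $\lambda$, w.o.p. the runtime exceeds $T\lambda n$.*

The main step towards Theorem 1 is a lower bound on the speed of the worst predator. Fix $u\in U$ and a unit vector $\theta$. Put $f(x):=\theta\cdot N(x)$ and $m_t:=\min_{x\in P_t}f(x)$. Generation $t$ is *regular* if all predators have profiles within $\lambda^{-2}$ of $u$, and
$$f(x)>f(x')+\lambda^{-2}\ \Longrightarrow\ g(x,y)>g(x',y)\qquad\text{for all }x,x'\in P_t,\ y\in Q_t.$$

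**Lemma 3.** *For every $\eta>0$ there is a $\lambda_0$, independent of $u$ and $\theta$, with the following property. For $\lambda\ge\lambda_0$, large $n$, and any history up to generation $t$, the probability that generations $t,\dots,t+\lambda-1$ are all regular and*
$$m_{t+\lambda}<m_t+\lambda\big(c_{r_-}(u,\theta)-\eta\big)$$
*is at most $\lambda^{-4}$.*

*Proof.* Write $c:=c_{r_-}(u,\theta)$. By Lemma 10, $|c|\le C$ for a constant $C$. Let $\xi:=\theta\cdot D_u$, and let $S_j$ be a sum of $j$ independent copies of $\xi$.

*Choice of constants.* For $\tau\ge0$, the quantity $\tau(c-\eta/8)-H(u,\tau\theta)$ is at most $\ln r_--\tau\eta/8$, by (2). It is also at most $\tau(C+\chi)$, because $H(u,\tau\theta)\ge-\chi\tau$. Its supremum is therefore less than $\ln R$ for some $R\in(1,r_-)$ independent of $u$ and $\theta$. By Cramér's theorem, there is an $L$ with
$$R^L\Pr\big(S_L>(c-\eta/4)L\big)>2.\tag{4}$$
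The left side is lower semicontinuous in $(u,\theta)$, and (4) persists when $L$ is replaced by a multiple. By compactness, one $L$ serves all $(u,\theta)$.

Choose $\gamma_0\in(0,1)$ with $\psi(a)\ge Ra$ for all $a\le\gamma_0$. Put
$$\gamma:=\gamma_0R^{-L},\qquad\kappa:=\gamma\min\{1/(2LR^L),\,(R-1)/2\}.$$

*The front advances.* Let $F_j(b)$ be the fraction of $P_j$ with $f\ge b$, and suppose that generation $j$ is regular and $F_j(b)>0$. Start from the predators with $f\ge b$, and keep adding any predator whose value is within $\lambda^{-2}$ of the smallest value in the set. This ends with a superior set on which $f\ge b-1/\lambda$. By (S2),
$$\Pr\big(f(\text{parent})\ge b-1/\lambda\big)\ge\psi(F_j(b)).\tag{5}$$
This is trivially true also when $F_j(b)=0$.

Given the parent, the change in $f$ is within total variation distance $O(\lambda^{-2}+1/n)\le\kappa$ of $\xi$, by Poisson approximation. The offspring are independent and identically distributed. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $2e^{-2\kappa^2\lambda}$,
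$$F_{j+1}(b)\ge\mathbb E\,\psi\big(F_j(b-\xi+1/\lambda)\big)-2\kappa\qquad\text{for all }b.\tag{6}$$

Suppose that $F_j(q)\ge\gamma$ and that (6) holds for $L$ consecutive generations. Since $\gamma R^i\le\gamma_0$ for $i\le L$, induction on $i$ gives
$$F_{j+i}(b)\ge\gamma R^i\Pr(q+S_i-i/\lambda\ge b)-2\kappa iR^i.$$
For $1/\lambda\le\eta/4$, (4) now gives $F_{j+L}\big(q+(c-\eta/2)L\big)\ge\gamma$.

Start with $j=t$ and $q=m_t$. Repeat the argument until $\ell$ of the $\lambda$ generations remain, where $\lambda^{1/3}\le\ell<\lambda^{1/3}+L$. At that time, a fraction of at least $\gamma$ of the predators has
$$f\ge q':=m_t+(\lambda-\ell)(c-\eta/2).$$

*The rest catches up.* Let $X_i$ be the fraction of predators with $f\ge q'-i(\ell+1)$ after $i$ further generations. A mutation flips more than $\ell$ bits with probability at most $\pi:=\chi^\ell/\ell!$. By (5), each offspring of a regular generation counts towards $X_{i+1}$ with probability at least $\psi(X_i)-\pi$.

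If $X_i\ge\gamma$, this probability is at least $\gamma+\kappa$ for large $\lambda$. Hence $X_{i+1}\ge\gamma$, except with probability $e^{-2\kappa^2\lambda}$. For $X_i\ge\gamma$, concavity of $\psi$ also bounds the conditional expectation of $1-X_{i+1}$ by
$$a(1-X_i)+\pi,\qquad\text{where }a:=\frac{1-\psi(\gamma)}{1-\gamma}<1.$$
By Markov's inequality, the probability that all generations are regular, no earlier failure occurs, and $X_\ell<1$ is at most $\lambda(a^\ell+\ell\pi)$.

If $X_\ell=1$, then $m_{t+\lambda}\ge q'-\ell(\ell+1)\ge m_t+\lambda(c-\eta)$ for large $\lambda$. The sum of all failure probabilities decays faster than any power of $\lambda$. ∎

We now prove the trajectory theorem.

*Proof of Theorem 1.* We may take $T$ to be an integer. By a union bound, it suffices to treat one $t_0$, with estimates that are uniform in $t_0$.

An *$\eta$-trajectory* satisfies (3) with the two lower bounds reduced by $\eta|\nabla_uG|$ and $\eta|\nabla_vG|$. By Lemma 11, we can fix $\eta\in(0,1)$ such that every $\eta$-trajectory on $[0,T]$ is within $\varepsilon/4$ of a trajectory. The same holds for paths that start at the centre. The value $\lambda_0$ will depend on $\eta$.

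Take the first predator and the first prey of generation $t_0+Tn$. Let $(x_t,y_t)$ be their ancestors in generation $t_0+t$. Define a path $Z$ by $Z(t/n):=(\bar x_t,\bar y_t)$ and linear interpolation. Distances between paths are taken in the supremum norm.

*Step 1: the populations are concentrated.* A *bottleneck* is a generation in which all offspring in a population have the same parent. Its conditional probability is always at least $\lambda^{-\lambda}$. The numbers of bits flipped in different generations are independent binomial variables with mean $2\lambda\chi$.

Fix $\delta>0$. W.o.p., every $\lceil\delta n\rceil$ consecutive generations in, or just before, our window contain a bottleneck of each population and at most $3\lambda\chi\delta n$ flips. Also, w.o.p. all initial profiles are within $\delta$ of the centre. Two descendants of one individual differ by at most the number of flips since that ancestor. Since $\delta$ is arbitrary, the following hold w.o.p. for every constant $\delta'>0$.

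- **(i)** All pairs of generation $t_0+t$ are within $\delta'$ of $Z(t/n)$, for all $t\le Tn$.
- **(ii)** $Z$ is within $\delta'$ of the compact set $\mathcal L$ of $3\lambda\chi$-Lipschitz paths in $U\times U$.

Call a path *negligible* if w.o.p. $Z$ avoids some fixed open ball around it. If $t_0=0$, every path that does not start at the centre is negligible. We will show that every $z\in\mathcal L$ which is not an $\eta$-trajectory is negligible.

Such a path violates one of the conditions at a time $s\in(0,T)$ at which it is differentiable. By symmetry, we assume that this is a condition on the predators. Write $u:=u(s)$ and $w:=\dot u(s)$.

*Step 2: infeasible velocities.* Suppose that $p\cdot w>\ln r_++H(u,p)+3\kappa$ for some $p$ and some $\kappa>0$. Let $a:=\lfloor sn\rfloor$. For any predator in generation $t_0+b$, where $b\ge a$, with ancestors $x'_a,\dots,x'_b$, define its weight as
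$$\exp\Big(p\cdot\big(N(x'_b)-N(x'_a)\big)-\sum_{t=a}^{b-1}\big(\ln r_++H(\bar x'_t,p)\big)\Big).$$
If $x'$ is a mutant of $x$, then $\mathbb E\,e^{p\cdot(N(x')-N(x))}\le e^{H(\bar x,p)}$. By (S1), the total weight is thus a supermartingale in $b$ with initial value $\lambda$.

Choose a small constant $\Delta>0$ and put $b:=a+\lfloor\Delta n\rfloor$. If $Z$ is close enough to $z$, the lineage $(x_t)$ has weight at least $e^{\kappa\Delta n}$. By Markov's inequality, $z$ is negligible.

*Step 3: slow velocities.* Otherwise $\theta_0:=\nabla_uG(z(s))$ is non-zero, and $\theta:=\theta_0/|\theta_0|$ satisfies $\theta\cdot w<c-\eta$, where $c:=c_{r_-}(u,\theta)$. From generation $t_0+\lfloor sn\rfloor$, consider $J:=\lfloor\Delta n/\lambda\rfloor$ consecutive epochs of $\lambda$ generations. The constant $\Delta$ is chosen below.

Choose $E$ and then $D$, independently of $\Delta$ and $n$, such that
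$$(1-\lambda^{-\lambda})^{E}+2\chi\lambda^2(E+1)/D\le\lambda^{-4}.$$
An epoch is *wide* if the $E$ preceding epochs contain no predator bottleneck, or if these epochs and the epoch itself contain more than $D$ flips. The first $E$ epochs also count as wide. Apart from these, the wide epochs in each residue class modulo $E+1$ are dominated by independent trials with success probability $\lambda^{-4}$. Hence w.o.p. at most $2\lambda^{-4}J$ epochs are wide. In all other epochs, $|N(x)-N(x')|\le D$ for any two predators of the same generation.

Suppose that $Z$ is within $\delta'$ of $z$ and that (i) holds. For small $\Delta$ and $\delta'$, all pairs in our epochs lie in a ball around $z(s)$, of radius at most $\lambda^{-2}$, on which $|\nabla_uG-\theta_0|\le|\theta_0|/(\lambda^2D)$. In an epoch that is not wide, the mean value theorem gives
$$n\big(g(x,y)-g(x',y)\big)\ge|\theta_0|\big(f(x)-f(x')-\lambda^{-2}\big).$$
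All its generations are therefore regular. Apply Lemma 3 with $\eta/2$, and a Chernoff bound. Outside an event of probability $e^{-\Omega(n)}$, all but $4\lambda^{-4}J$ epochs increase $m_t$ by at least $\lambda(c-\eta/2)$.

An epoch with $Y$ flips decreases $m_t$ by at most $Y\le\lambda^4+(Y-\lambda^4)_+$. The variables $(Y-\lambda^4)_+$ are independent, and their exponential moments are bounded uniformly in $n$. Their mean is at most $\mathbb E\,Y^2/(4\lambda^4)\le\chi^2+\chi$. So w.o.p. the exceptional epochs lose at most $(5+\chi+\chi^2)J$ in total. If $\lambda_0$ is large enough, the overall increase of $m_t$ is at least
$$J\lambda(c-3\eta/4).$$

For small $\Delta$, closeness to $z$ bounds the same increase by $\Delta n(\theta\cdot w+\eta/8)+5\delta'n$. This is a contradiction when $\delta'<\eta\Delta/50$ and $n$ is large. Hence $z$ is negligible.

*Step 4: conclusion.* Take the open $\varepsilon/4$-neighbourhood of the $\eta$-trajectories, using only those from the centre if $t_0=0$. Together with finitely many balls that $Z$ avoids w.o.p., it covers $\mathcal L$. This open cover contains a $\delta'$-neighbourhood of $\mathcal L$ for some $\delta'>0$. By (ii), w.o.p. $Z$ is within $\varepsilon/4$ of such an $\eta$-trajectory, and hence within $\varepsilon/2$ of a trajectory. Now (i) completes the proof. ∎

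## 4 Maximin Optimisation of Concave–Convex Games

In a concave–convex game, selection can make the populations rotate around the saddle point. We show that mutation damps this rotation in the following ranges.

**Theorem 4.** *Consider Algorithm 1 with pressure $r$ on a concave–convex block game. Assume one of the following.*

- **(a)** *$\chi<\ln r/(1+e^{-2})$, and $K:=U$.*
- **(b)** *$\chi<\ln r$, the payoff has the form $G(u,v)=G_1(u)+G_2(v)$, and $K:=U$.*
- **(c)** *$d=1$, $\chi>0$ is arbitrary, and $K:=\{u\in[0,1]\mid\chi h(u)\le\ln r\}$.*

*For every $\varepsilon>0$ there is a constant $T$ such that, for large $\lambda$, w.o.p. the following holds. In all generations $Tn\le t\le e^{\zeta n}$, every pair in $P_t\times Q_t$ is within $\varepsilon$ of a saddle point of $G$ on $K\times K$.*

We first describe the speeds for one block. By symmetry, $c_r(u,-1)=c_r(1-u,1)$.

**Lemma 5.** *Let $d=1$, and write the set $K$ from (c) as $[\rho,1-\rho]$. Then $c_r(u,1)>0$ for $u<1-\rho$, and $c_r(1-\rho,1)\ge0$. For $u>1-\rho$, we have $c_r(u,1)\le-2\chi(u-1+\rho)$.*

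*Proof.* The infimum of $H(u,\tau)$ over $\tau>0$ is $0$ for $u\le1/2$, and $-\chi h(u)$ for $u\ge1/2$. For $u<1$, the infimum in (2) is attained. This gives the first two statements.

For the third, $\rho>0$, and some $\tau>0$ satisfies $H(1-\rho,\tau)=-\ln r$. With this $\tau$, the quotient in (2) equals $-\chi(u-1+\rho)(e^\tau-e^{-\tau})/\tau$. ∎

*Proof of Theorem 4.* We will show that every trajectory on $(-\infty,0]$ ends at a saddle point on $K\times K$. By Lemma 11, there is then an integer $T$ such that every trajectory of duration $T$ ends within $\varepsilon/2$ of such a point. Otherwise, counterexamples of increasing duration would have a limit on $(-\infty,0]$. Theorem 1, applied to the windows $[t-Tn,t]$, then gives the result.

Fix a trajectory on $(-\infty,0]$. In case (c), Lemma 5 shows that its distance from $K\times K$ decays exponentially, so it lies in $K\times K$. Put $\theta:=\nabla_uG(z)$ and $\varphi:=c_r(u,\theta)$. In all three cases,
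$$\varphi\ge0,\quad\text{and }\varphi=0\text{ only if }u\text{ maximises }u'\mapsto\theta\cdot u'\text{ over }K.\tag{7}$$
In case (c) this is Lemma 5. In the other cases it follows from Lemma 10, because $\ln r+H\ge\ln r-\chi>0$. By concavity, $\varphi=0$ implies that $u$ maximises $G(\cdot,v)$ over $K$.

In case (b), $G_1(u)$ increases at rate $\varphi$. If $u(0)$ were not optimal, $\varphi$ would be bounded below by a positive constant at all earlier times. This is impossible since $G_1$ is bounded. The same applies to the prey.

In cases (a) and (c), we show that the sum of the two rates of improvement decays. Where $\varphi>0$, Lemma 10 shows that $\varphi$ is locally Lipschitz and that the infimum in (2) is attained at some $\tau$. Moreover, $\dot u=\nabla_pH(u,p)$ for $p:=\tau\theta$. A direct computation gives the identity
$$\nabla_uH(u,p)\cdot\nabla_pH(u,p)=-\chi H(u,2p).$$
With $\tau$ held fixed, the quotient in (2) bounds $\varphi$ from above, with equality at the given time. Comparing derivatives, we obtain almost everywhere on $\{\varphi>0\}$
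$$\dot\varphi=\dot u\cdot\dot\theta-\frac\chi\tau H(u,2p).\tag{8}$$

We claim that $H(u,2p)\ge\kappa\tau\varphi$ for a constant $\kappa>0$. In case (c), $p\dot u=\tau\varphi>0$, and hence
$$H(u,2p)=(e^p-e^{-p})\dot u\ge2\tau\varphi.$$

In case (a), let $X$ take the value $p_i$ with probability $\omega_i-u_i$, and the value $-p_i$ with probability $u_i$. Then $H(u,p)=\chi\mathbb E[e^X-1]$ and $\tau\varphi=p\cdot\dot u=\chi\mathbb E[Xe^X]$. Since also $\tau\varphi=\ln r+H(u,p)$, we have
$$\mathbb E\big[(X-1)e^X\big]=\frac{\ln r}{\chi}-1.\tag{9}$$
The tangent inequality $e^X\ge e^2(X-1)$ gives $\mathbb E\,e^{2X}\ge b:=e^2(\ln r/\chi-1)$. Assumption (a) says precisely that $b>1$. Therefore
$$H(u,2p)=\chi(\mathbb E\,e^{2X}-1)\ge(1-1/b)\chi\,\mathbb E\,e^{2X}\ge(1-1/b)\tau\varphi,$$
which proves the claim.

Where $\varphi=0$, (7) shows that for each $i$ either $\theta_i=0$ or $u_i$ is at an end of its range in $K$. Thus $\dot u\cdot\dot\theta=0$ almost everywhere on $\{\varphi=0\}$. Integrate (8) over each component of $\{\varphi>0\}\cap(s,s')$, and sum. Since $\varphi$ is continuous and vanishes at all endpoints other than possibly $s$ and $s'$,
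$$\varphi(s')-\varphi(s)\le\int_s^{s'}(\dot u\cdot\dot\theta-\chi\kappa\varphi).$$

Add the corresponding inequality for the prey. The mixed second derivatives of $G$ cancel, and the terms of the form $\dot u\cdot\dot\theta$ sum to $\dot u^{\top}G_{uu}\dot u-\dot v^{\top}G_{vv}\dot v\le0$. Hence
$$\Phi:=c_r(u,\nabla_uG)+c_r(v,-\nabla_vG)\quad\text{satisfies}\quad\Phi(s')-\Phi(s)\le-\chi\kappa\int_s^{s'}\Phi.$$
So $\Phi$ is non-increasing, non-negative and bounded. Letting $s\to-\infty$ gives $\Phi(0)=0$. By (7), $z(0)$ is a saddle point on $K\times K$. ∎

## 5 Cycling below the Classical Error Threshold

Without interaction, the error threshold is $\ln r$: Theorem 4(b) applies below this value, and Theorem 7 will exclude small targets above it. The factor $1/(1+e^{-2})\approx0.881$ in Theorem 4(a) might therefore look like an artefact of the proof. We now show that some loss is unavoidable.

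**Theorem 6.** *There are constants $\omega,\varepsilon>0$ and a concave–convex game with two blocks for which the following holds. If Algorithm 1 has pressure $r$ and $\ln r/(1+\omega)\le\chi\le\ln r$, then for large $\lambda$, w.o.p. no pair comes within $\varepsilon$ of a saddle point on $U\times U$ during the first $e^{\zeta n}$ generations.*

The idea is as follows. The predators spend almost all their selective pressure on keeping a large block free of 1-bits, while a small block plays BILINEAR against the prey. At two stages of each rotation, the game reduces the penalty on the large block. This frees selective pressure and accelerates the small block just as it is moving away from the saddle point.

For $\chi<\ln r$, (7) shows that every constant trajectory is a saddle point. The trajectories in this example therefore never settle: the failure is cycling, not stasis.

*Proof.* Multiplying both $\chi$ and $\ln r$ by a constant only rescales time in (3). In analysing trajectories, we may thus take $\chi=1$ and $\ln r=1+\kappa\omega$ with $\kappa\in[0,1]$.

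*The game.* The blocks have relative sizes $\omega$ and $1-\omega$. The small rational $\omega$ is chosen last. Put $\ell:=\ln(1/\omega)$ and
$$a:=u_1/\omega,\quad q:=u_2,\quad Y:=q/\omega^{3/2},\quad A:=a-\tfrac34,\quad B:=v_1+v_2-\tfrac12.$$
Let $\nu:=1/200$ and $V_0:=\nu/10$. Choose $k_0\in(0,1)$ so small that $0.15\,e^{V_0/(40k_0)}-1\ge4/\nu$. Let $k(A,B)\in[k_0,1]$ be a smooth function with
$$k=k_0\ \text{ on }\pm\{B\ge V_0/5,\ \nu A\ge-V_0/20\},$$
$$k=1\ \text{ outside }\pm\{B>V_0/10,\ \nu A>-V_0/10\}.$$
Here $\pm S$ is the union of $S$ and its reflection in the origin. Define
$$G:=AB+\ell\sqrt\omega\,\Big[C(B^2-A^2-Y^2)-k(A,B)(1-e^{-Y})\Big].$$

The second derivatives of $k(A,B)(1-e^{-Y})$ in $(A,B,Y)$ are bounded independently of $\omega$. For a large enough constant $C\ge1$, the game is therefore concave–convex. Uniformly as $\omega\to0$, we have $G_A=B+o(1)$ and $G_B=A+o(1)$. Moreover,
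$$\nabla_uG=\frac1\omega\,(G_A,\,-\ell\mu),\qquad\mu:=2CY+ke^{-Y}\ge\max\{k,2Y\}.$$
In particular, $G$ decreases strictly in $q$. Every saddle point thus has $q=0$, and then $A=B=0$.

*Speed of the prey.* For $\theta=\pm(1,1)$, the numerator in (2) is $\kappa\omega+(\frac12\mp B)e^\tau+(\frac12\pm B)e^{-\tau}$. Taking $\tau=1$ shows that $|\dot B|\le3$. Since $e^\tau/\tau\ge e$, if $|B|\le1/10$ then $\dot B\ge1$ when $G_B<0$, and $\dot B\le-1$ when $G_B>0$.

*Speed of the predators.* If the infimum in (2) is not attained, there is no improving flip in the sense of Lemma 10, and so $q=0$. At almost all such times $\dot q=0$. Taking the vector $(\pm1,-\sigma)$ in (1) and letting $\sigma\to\infty$ then gives $|\dot a|\le\kappa+e\le4$.

Otherwise, write $\tau\nabla_uG=(p,-\sigma)$ for the minimiser $\tau$. By Lemma 10,
$$p=\frac{\sigma G_A}{\ell\mu},\qquad\dot a=(1-a)e^p-ae^{-p},\qquad\dot q=(1-\omega-q)e^{-\sigma}-qe^\sigma.$$
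Put $\Lambda:=(1-a)(p-1)e^p-a(p+1)e^{-p}\ge-1$. Identity (9), which holds whenever the infimum is attained, reads
$$\omega(\Lambda-\kappa)=(1-\omega-q)(\sigma+1)e^{-\sigma}-q(\sigma-1)e^\sigma.\tag{10}$$

Let $q_1:=\omega^{7/4}$. For small $\omega$, the following hold almost everywhere. The last two also hold with the signs of $G_A$ and $\dot a$ reversed, by the same proofs.

- **(F1)** If $q_1/2\le q\le1/2$, then $|p|\le2/\mu$ and $\dot q\le-\sqrt q/(2\ell)$.
- **(F2)** If $|A|\le1/10$, and either $k=1$ or $G_A\le0$, then $\dot a\le21$.
- **(F3)** If $|A|\le1/10$, $q\le2q_1$, $k=k_0$ and $G_A\ge V_0/10$, then $\dot a\ge4/\nu$.

In (F1) and (F3) there is an improving flip, and (F2) has already been shown when the infimum is not attained. So we may use (10).

For (F1), (10) gives $q(\sigma-1)e^\sigma\le2$, which forces $\sigma\le2\ell$. Hence $|p|\le2/\mu\le2/k_0$ and $\Lambda=O(1)$. Rearranging (10),
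$$\sigma\dot q=\omega(\Lambda-\kappa)-qe^\sigma-(1-\omega-q)e^{-\sigma}\le O(\omega)-2\sqrt{q(1-\omega-q)}\le-\sqrt q.$$

For (F2), $G_A\le0$ gives $p\le0$ and $\dot a\le1$. Suppose instead that $k=1$. If $\sigma\le2\ell$, then $|p|\le2$. If $\sigma>2\ell$, then (10) gives $\Lambda\le2$. Since $a$ and $1-a$ are at least $0.15$, this implies $|p|\le3$. In both cases $|\dot a|\le e^3<21$.

For (F3), we have $p>0$ and $\mu\le2k_0$. If $\sigma\ge\ell/2$, then $p\ge V_0/(40k_0)$. If $\sigma<\ell/2$, then (10) gives $\omega\Lambda\ge\sqrt\omega/2-\ell\omega^{5/4}$. Thus $\Lambda$, and with it $p$, tends to infinity as $\omega\to0$, and the same bound on $p$ holds. Now $\dot a\ge0.15e^p-1\ge4/\nu$.

*A barrier.* Define
$$V:=\max\{|B-4\nu A|,\ 2|B+\nu A|\}.$$
This vanishes at all saddle points. If $V\le2V_0$, then $|A|\le0.06$ and $|B|\le1/10$. We claim that, almost everywhere,
$$\dot V\ge1/2\qquad\text{whenever }V_0\le V\le2V_0\text{ and }q\le2q_1.\tag{11}$$
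The level sets of $V$ are parallelograms. By symmetry, it suffices to check two sides.

If $V=B-4\nu A$, then $\nu A\le-V_0/10$, and so $\dot B\ge1$. Moreover, either $k=1$, or $B<-V_0/10$ and hence $G_A<0$. By (F2), $\dot B-4\nu\dot a\ge1-84\nu>1/2$.

If $V=2(B+\nu A)$, then $B\ge V_0/5$, and so $G_A\ge V_0/10$. When $\nu A\le-V_0/20$, we have $\dot B\ge1$, and $\dot a\ge-21$ by the reversed form of (F2). Otherwise $k=k_0$, and (F3) gives $\dot B+\nu\dot a\ge-3+4$. In both cases $\dot V\ge1/2$. This proves (11).

Let
$$\mathcal A:=\{V\ge2V_0,\ q\le q_1/2\},\qquad\mathcal A':=\{V>V_0,\ q<2q_1\}.$$
By (F1) and (11), no trajectory leaves either set, and a trajectory in $\mathcal A'$ enters $\mathcal A$ within time 1.

*The initial phase.* At the centre, $a=1/2$ and $q<1/2$. By (F1), $\sqrt q$ decreases at rate at least $1/(4\ell)$ until $q=q_1/2$. While $Y\ge\ell$, we have $|p|\le1/\ell$, which keeps $|a-1/2|\le1/\ell$. The remaining descent takes time $O(\ell^{3/2}\omega^{3/4})=o(1)$, during which $|\dot a|\le e^{2/k_0}$. Throughout the descent we therefore have $|a-1/2|\le1/10$, and hence $V>2V_0$. So every trajectory from the centre has $V\ge2V_0$ at all times, and lies in $\mathcal A$ from time $4\ell$ on.

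*The algorithm.* Return to the original time scale, and take an integer $T\ge4\ell/\chi$. Choose $\varepsilon$ so small that the $2\varepsilon$-neighbourhood of $\mathcal A$ lies in $\mathcal A'$, and that $V$ varies by less than $V_0/4$ over distance $\varepsilon$. Apply Theorem 1 to consecutive windows of $Tn$ generations. The trajectory for each window starts within $2\varepsilon$ of the end of the previous one. By induction, all these trajectories satisfy $V>V_0$ and end in $\mathcal A$. Every pair in the populations thus has $V>3V_0/4$, and is more than $\varepsilon$ away from every saddle point. ∎

## 6 The Error Threshold for Arbitrary Targets

Above $\ln r$, a target can only be found if it is large. For bitwise mutation, the negative drift theorems for populations [14, 7] concern the distance to one string, and larger targets are handled in [13] by a union bound. We now determine the exact exponent.

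As in [7], we sum a potential over the population. The new ingredient is a potential for targets of arbitrary shape, which we construct from the Faber–Krahn inequality on the hypercube [17].

**Theorem 7.** *Let $r>1$, $\chi>0$ and $\rho\in(0,1/2)$ be constants.*

1. *If $\chi h(\rho)>\ln r$, there is a $\zeta>0$ such that the following holds for large $n$. Take any payoff function, any scheme satisfying (S1) with $r_+=r$, any $\lambda\le e^{\zeta n}$, and any $A\subseteq\{0,1\}^n$ with $|A|\le2^{nH_2(\rho)}$. Then $P_t$ meets $A$ for some $t\le e^{\zeta n}$ with probability at most $e^{-\zeta n}$. The same holds for $Q_t$.*
2. *If $\chi h(\rho)<\ln r$, there are a set $A$ with $|A|\le2^{nH_2(\rho)}$ and a block game with the following property. For every scheme with pressure $r$, for large $\lambda$, w.o.p. $P_t$ meets $A$ within $O(n)$ generations.*

*Proof.* For statement 2, let $A$ consist of the strings with at most $\rho n$ 1-bits, and apply Theorem 4(c) to $G(u,v)=-u$.

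For statement 1, choose $\rho<\rho_1<\rho_2<1/2$ with $\chi h(\rho_2)>\ln r$. For a function $f$ on $\{0,1\}^n$, let $\|f\|^2:=\sum_xf(x)^2$. Let $\mathsf Bf(x)$ be the mean of $f$ over the neighbours of $x$, and let $\mathsf Mf(x)$ be its mean over the mutants of $x$.

Bitwise mutation has the same distribution as a Poisson number of independent one-bit flips, where the mean is $\chi':=-\frac n2\ln(1-2\chi/n)=\chi+o(1)$. Thus $\mathsf M=e^{\chi'(\mathsf B-I)}$.

Call $f$ *sparse* if its support has at most $2^{nH_2(\rho_1)}$ points. For large $n$, the $\sqrt n$-neighbourhood of such a support has at most $2^{nH_2(\rho_2)}$ points. Theorem 14 then gives $\|\mathsf B^jf\|\le(1-h(\rho_2))^j\|f\|$ for $j\le\sqrt n$. Summing the Poisson series, there is a constant $\delta\in(0,1)$ such that all sparse $f$ satisfy
$$r\|\mathsf Mf\|\le\big(re^{-\chi h(\rho_2)}+o(1)\big)\|f\|\le(1-\delta)\|f\|.\tag{12}$$

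Put $\vartheta:=e^{-4\zeta n}$ for a small $\zeta>0$, and define
$$f_0:=\mathbf 1_A,\qquad f_{j+1}:=\max\{\mathbf 1_A,\ r\mathsf Mf_j-\vartheta\}.$$
We show by induction that $f_j$ is sparse and that $\|f_j\|\le\sqrt{|A|}/\delta$. This is clear for $j=0$. If it holds for $j$, then (12) gives
$$\|f_{j+1}\|\le\sqrt{|A|}+(1-\delta)\sqrt{|A|}/\delta=\sqrt{|A|}/\delta.$$
Also, $r\mathsf Mf_j$ exceeds $\vartheta$ on at most $|A|/(\delta\vartheta)^2$ points. Hence $f_{j+1}$ is sparse if $\zeta$ is small enough.

The sequence is non-decreasing and bounded. Its limit $f$ satisfies $f\ge\mathbf 1_A$ and $r\mathsf Mf\le f+\vartheta$. The mean of $f$ over $\{0,1\}^n$ is at most $2^{-n/2}\|f\|$, which is at most $\vartheta$ for small $\zeta$.

By (S1), the process $\sum_{x\in P_t}f(x)-t\lambda\vartheta$ is a supermartingale. Stop it when $P_t$ first meets $A$. The probability that this happens by generation $t$ is then at most $\lambda(t+1)\vartheta$. For $\lambda,t\le e^{\zeta n}$, this is at most $e^{-\zeta n}$. ∎

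### 6.1 The error threshold of BILINEAR

The optimal strategies of BILINEAR form Hamming spheres, whose sizes have exponents $H_2(\beta)$ and $H_2(\alpha)$. Although the populations have to spiral towards them, they succeed up to the limit set by Theorem 7.

**Theorem 8.** *Consider Algorithm 1 with pressure $r$ on BILINEAR with constants $\alpha,\beta\in(0,1)$. Let $\chi^*:=\ln r/\max\{h(\alpha),h(\beta)\}$, which is infinite if $\alpha=\beta=1/2$.*

1. *If $\chi<\chi^*$, then for every $\varepsilon>0$ there is a $T$ such that, for large $\lambda$, w.o.p. all pairs are within $\varepsilon$ of $(\beta,\alpha)$ in all generations $Tn\le t\le e^{\zeta n}$.*
2. *If $\chi>\chi^*$, there are $\varepsilon,\zeta>0$ such that, for every $\lambda\le e^{\zeta n}$, w.o.p. no pair comes within $\varepsilon$ of $(\beta,\alpha)$ in the first $e^{\zeta n}$ generations.*

*Proof.* If $\chi<\chi^*$, then $\alpha$ and $\beta$ are interior points of the interval $K$ in Theorem 4(c). The unique saddle point on $K\times K$ is then $(\beta,\alpha)$.

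If $\chi>\chi^*$, suppose by symmetry that $\chi h(\beta)>\ln r$. Put $\rho:=\min\{\beta,1-\beta\}+\varepsilon$. For small $\varepsilon$, we have $\rho<1/2$ and $\chi h(\rho)>\ln r$. The strings with $|\bar x-\beta|\le\varepsilon$ lie in a Hamming ball of radius $\rho n$, which has at most $2^{nH_2(\rho)}$ points. Theorem 7 applies. ∎

For example, binary tournament selection with $\alpha=0.4$ and $\beta=0.6$ has $\chi^*\approx34.3$.

Theorem 4(c) also identifies where the populations stall above the threshold. Suppose that $h(\alpha)<h(\beta)$ and that $\chi$ is slightly larger than $\chi^*$. Then $\beta\notin K$, and the saddle point on $K\times K$ is the corner nearest to $(\beta,\beta)$. The limit thus jumps from $(\beta,\alpha)$ to $(\beta,\beta)$ at the threshold. An arbitrarily small shortfall of the predators moves the prey by a constant distance.

Finally, we return to PDCoEA with its original tie rule, and to the target of [13]. There, the bound is $O(\lambda^3n)$, for $\lambda\ge2000\ln n$ and $\chi<\frac12\ln\frac{42}{41}$.

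**Corollary 9.** *Let $0<\beta<1/2<\alpha-\varepsilon<\alpha<1$ be constants, and let $\chi\max\{h(\alpha),h(\beta)\}<\ln(3/2)$. For large $\lambda$, w.o.p. PDCoEA on BILINEAR obtains a pair with $\bar x<\beta$ and $\alpha-\varepsilon<\bar y<\alpha$ within runtime $O(n)$.*

*Proof.* The pressure is in $[3/2,2]$. By Lemma 5 and continuity, there is a $\delta>0$ such that $c_{3/2}(u,-1)\ge\delta$ for $u\ge\beta-\delta$, and $c_{3/2}(v,1)\ge\delta$ for $v\le\alpha$.

Consider a trajectory from the centre. While $u>\beta$, the prey coordinate cannot rise above $1/2$. While $v<\alpha$ and $u\ge\beta-\delta$, we have $\dot u\le-\delta$. So $u$ falls below $\beta$ in bounded time, and stays there as long as $v<\alpha$. During that period $\dot v\ge\delta$. The trajectory therefore enters the target in bounded time, and Corollary 2 applies. ∎

## 7 Conclusion

On smooth block games, a broad class of CoEAs with large constant populations follows one explicit dynamics. When the pressure is a single number $r$, the pairing of opponents and the aggregation of payoffs do not enter this dynamics. We have used it to prove convergence, stasis at a predictable point, and persistent cycling. It gives the exact error threshold of BILINEAR. It also shows that the worst-case threshold for concave–convex block games is at least $\ln r/(1+e^{-2})$ and strictly less than $\ln r$.

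The exact value of this last threshold remains open. Our positive results concern constant accuracy and constant population sizes, and we give no explicit value of $\lambda_0$. Growing populations would need a different argument, since the bottlenecks used in Theorem 1 become rare. The exact threshold of PDCoEA with its original tie rule is also open, because ties make the pressure on each population depend on the diversity of the other.

## Appendix A: Technical Results

We say that $(u,\theta)$ has an *improving flip* if, for some $i$, either $\theta_i>0$ and $u_i<\omega_i$, or $\theta_i<0$ and $u_i>0$. There is no improving flip exactly when $u$ maximises $u'\mapsto\theta\cdot u'$ over $U$.

**Lemma 10.** *Let $r>1$.*

1. *The sets $W_r(u)$ are compact, convex and uniformly bounded. The function $c_r$ is continuous, and $c_r(u,\theta)=\max_{w\in W_r(u)}\theta\cdot w$.*
2. *If there is an improving flip, the infimum in (2) is attained and $c_r$ is Lipschitz near $(u,\theta)$. Otherwise $c_r(u,\theta)\le0$.*
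3. *If the infimum is attained at $\tau$, the unique maximiser in statement 1 is $\nabla_pH(u,\tau\theta)$.*

*Proof.* The function $p\mapsto\ln r+H(u,p)$ is convex and positive at $0$. Hence $c_r(u,\cdot)$ is convex and positively homogeneous. It is at least $\theta\cdot\nabla_pH(u,0)$, and at most $\ln r+e\chi$ for unit vectors $\theta$. It is therefore the support function of the set $\{w\mid\theta\cdot w\le c_r(u,\theta)\text{ for all }\theta\}$, which equals $W_r(u)$. In particular, $c_r$ is Lipschitz in $\theta$, uniformly in $u$.

As an infimum of affine functions of $u$, it is concave and upper semicontinuous in $u$. A bounded concave function on a box is also lower semicontinuous. This proves statement 1.

The quotient in (2) tends to $\infty$ as $\tau\to0$. If there is an improving flip, it also tends to $\infty$ as $\tau\to\infty$. Both limits are locally uniform in $(u,\theta)$, so $\tau$ can locally be restricted to a compact interval. Without an improving flip, the quotient tends to $0$ as $\tau\to\infty$. This proves statement 2.

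Finally, let $w$ be a maximiser. The non-negative function $p\mapsto\ln r+H(u,p)-p\cdot w$ vanishes at $p=\tau\theta$, so its gradient vanishes there. ∎

**Lemma 11.** *Let $z_j$ be $\eta_j$-trajectories on a compact interval, where $\eta_j\ge0$ and $\eta_j\to0$. Then a subsequence converges uniformly to a trajectory.*

*Proof.* By Lemma 10, the paths are uniformly Lipschitz. A subsequence thus converges uniformly, and its derivatives converge weakly in $L^2$. The predator conditions for an $\eta$-trajectory are equivalent to
$$p\cdot\big(u(s')-u(s)\big)\le\int_s^{s'}\big(\ln r_++H(u,p)\big),$$
$$\int_s^{s'}\nabla_uG\cdot\dot u\ \ge\int_s^{s'}\big(c_{r_-}(u,\nabla_uG)-\eta|\nabla_uG|\big)$$
for all $s<s'$ and all $p$. Since $H$, $c_{r_-}$ and $\nabla G$ are continuous, these inequalities pass to the limit. The prey conditions are treated in the same way. ∎

**Theorem 12 (Cramér; see [5, Section 2.2]).** *Let $S_L$ be a sum of $L$ independent copies of a variable $\xi$ whose moment generating function is everywhere finite. For every real $a$,*
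$$\lim_{L\to\infty}\frac1L\ln\Pr(S_L\ge aL)=-\sup_{\tau\ge0}\big(\tau a-\ln\mathbb E\,e^{\tau\xi}\big).$$

**Theorem 13 (Dvoretzky–Kiefer–Wolfowitz [16]).** *The empirical distribution function of $\lambda$ independent, identically distributed real variables differs somewhere from the true distribution function by more than $\kappa$ with probability at most $2e^{-2\kappa^2\lambda}$.*

**Theorem 14 (Samorodnitsky [17, Theorem 1.4]).** *Let $0\le\rho\le1/2$, and let $A\subseteq\{0,1\}^n$ have at most $2^{nH_2(\rho)}$ points. The adjacency matrix of the subgraph of the hypercube induced by $A$ has operator norm at most $2n\sqrt{\rho(1-\rho)}=n(1-h(\rho))$.*
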